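# Nesterov's scheme without a Lipschitz gradient: a sharp threshold between growth and flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apidopoulos, Aujol, Dossal and Rondepierre proved that Nesterov's scheme, with enough friction, has the rate $O(n^{-2p/(p-2)})$ on convex functions with a Lipschitz gradient, flatness of order $\beta>2$ and growth of order $p$. We show that the Lipschitz hypothesis can be dropped exactly when $p\le 2\beta-2$. In this range the rate holds for nondifferentiable functions, with arbitrary subgradients and any sufficiently small constant step. For $p>2\beta-2$ we construct a $C^1$ convex function of two variables for which no step size and no friction guarantee convergence, even locally. For $\beta$-th powers of convex functions the range widens to $\beta\ge 4p/(p+2)$. In particular, $\beta\ge4$ gives $O(n^{-2})$ with neither smoothness nor growth.

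**Keywords:** Nesterov acceleration, nonsmooth convex optimization, flatness, growth condition, rate of convergence

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R$ be convex, with a nonempty compact set of minimizers $X^*$. We normalize $\min F=0$. Given $b,\gamma>0$ and $x_0=x_1$, consider Nesterov's scheme [9] in the form

$$
y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\gamma g_n,\qquad g_n\in\partial F(y_n),\quad \alpha_n=\frac n{n+b}. \tag{1.1}
$$

For differentiable $F$, its continuous model [11] is

$$
\ddot x+\frac bt\,\dot x+\nabla F(x)=0. \tag{1.2}
$$

Suppose that $F$ satisfies the flatness condition $H(\beta)$ and the growth condition $\mathcal L(p)$ recalled below, with $p\ge\beta>2$, and that $b\ge\frac{\beta+2}{\beta-2}$. Then $F(x(t))=O(t^{-2p/(p-2)})$ along (1.2) [3, Theorem 4.5]. Apidopoulos, Aujol, Dossal and Rondepierre [1, Theorem 3.2] obtained the same rate for (1.1), assuming also that the minimizer is unique, $\nabla F$ is $L$-Lipschitz and $\gamma\le1/L$.

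They also note that smoothness, together with quadratic growth, produces some flatness [1, Lemma 2.4]. We ask the reverse question: *can flatness take the place of smoothness?* Flatness makes the subgradients small near $X^*$. However, it allows kinks arbitrarily close to $X^*$, and inertia accumulates the error made at each kink.

The answer depends on the sign of $2\beta-2-p$. At distance $d$ from $X^*$ a subgradient can have size $d^{\beta-1}$, so one step can create kinetic energy of order $\gamma d^{2\beta-2}$. The energy already present may be as small as $d^p$. We prove that acceleration survives when $p\le2\beta-2$, and that otherwise convergence itself can fail.

Section 2 describes the geometric hypotheses. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, apart from some lemmas left to Appendices A and B.

## 2 Geometry of nonsmooth convex functions near their minimizers

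Write $d(x)$ for the distance from $x$ to $X^*$, and $Px$ for the projection of $x$ onto $X^*$. The sublevel sets of $F$ are compact.

**Definition 2.1.** The function $F$ satisfies:

1. $H(\beta)$, with $\beta\ge1$, if there is $\eta>0$ such that $\beta F(x)\le\langle g,x-x^*\rangle$ whenever $x^*\in X^*$, $\|x-x^*\|\le\eta$ and $g\in\partial F(x)$;
2. $\mathcal L(p)$ if $F\ge Kd^p$ near $X^*$ for some $K>0$;
3. $\mathcal F(q)$ if $F\le Md^q$ near $X^*$ for some $M>0$.

For differentiable functions with a unique minimizer, the first two conditions are those of [1]. Every convex function satisfies $H(1)$. The last two inequalities extend to any compact set after a change of constant. We let $\mathcal L(\infty)$ be the empty condition. Thus $\mathcal L(p)$ gives $d\le CF^{1/p}$ on compact sets, with the convention $F^{1/\infty}=1$.

**Lemma 2.1** (cf. [3, Lemma 2.2]). *$H(\beta)$ implies $\mathcal F(\beta)$. Hence $H(\beta)$ and $\mathcal L(p)$ together force $p\ge\beta$.*

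*Proof.* For $x^*\in X^*$ and a unit vector $e$, the function $\tau^{-\beta}F(x^*+\tau e)$ is nondecreasing on $(0,\eta]$. Its value at $\eta$ is bounded uniformly in $x^*$ and $e$. ∎

**Lemma 2.2.** *Assume $\mathcal F(q)$ with $q\ge2$, and let $\Omega$ be compact. There is $C$ such that, for $x\in\Omega$, $g\in\partial F(x)$ and $x^*\in X^*$,*

$$
\|g\|\le Cd(x)^{q-1},\qquad \|g\|^2\le Cd(x)^{q-2}\langle g,x-x^*\rangle .
$$

*Proof.* Take $R>\max_\Omega d$, and $M$ such that $F\le Md^q$ on $\{d\le2R\}$. Suppose $g\ne0$. For $0<\tau\le2R$, convexity gives

$$
M\tau^q\ge F(x^*+\tau g/\|g\|)\ge\tau\|g\|-\langle g,x-x^*\rangle .
$$

First take $x^*=Px$. Letting $\tau\to0$ shows that $d(x)>0$, and $\tau=2d(x)$ gives $\|g\|\le2^qMd(x)^{q-1}$.

For general $x^*$, take $\tau=\|g\|/(2^qMd(x)^{q-2})\le d(x)$. Then $M\tau^q\le Md(x)^{q-2}\tau^2\le\tau\|g\|/2$, so $\langle g,x-x^*\rangle\ge\tau\|g\|/2$. ∎

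The following property will replace the Lipschitz condition.

**Definition 2.2.** For $\theta\in(0,1)$, the function $F$ satisfies $\mathcal S(\theta)$ if for each compact $\Omega$ there is $\Lambda$ such that

$$
\|g\|^2\le\Lambda F(x),\qquad \|g\|^2\le\Lambda F(x)^\theta\langle g,x-x^*\rangle \tag{2.1}
$$

for all $x\in\Omega$, $g\in\partial F(x)$ and $x^*\in X^*$.

**Lemma 2.3.**

1. *If $2<q\le p\le2q-2$, then $\mathcal F(q)$ and $\mathcal L(p)$ imply $\mathcal S(\frac{q-2}p)$.*
2. *Let $F=f^\beta$ with $f$ convex, $\min f=0$ and $\beta>2$. Then $F$ satisfies $\mathcal S(1-\frac2\beta)$, and $H(\beta)$ with $\eta=\infty$.*

*Proof.* For point 1, insert $d\le CF^{1/p}$ in Lemma 2.2. For point 2, use $\partial F=\beta f^{\beta-1}\partial f$. It gives $\langle g,x-x^*\rangle\ge\beta F(x)$ everywhere, and $\|g\|^2\le CF(x)^{2-2/\beta}$ on compact sets. ∎

## 3 Main results and discussion

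### 3.1 Main results

Set

$$
r_0=\frac{2p}{p-2}\quad(r_0=2\text{ if }p=\infty),\qquad r_1=\frac{2b\beta}{\beta+2}.
$$

We say that (1.1) *has rate $r$* on $F$ if, for every bounded set $B$, there are $\gamma_0,C>0$ such that

$$
F(x_n)+\frac{\|x_n-x_{n-1}\|^2}{\gamma}\le\frac C{(n\sqrt\gamma)^r} \tag{3.1}
$$

for all $n\ge1$, $\gamma\in(0,\gamma_0]$, $x_1\in B$ and all choices of subgradients. If $r>2$, the iterates then have finite length and converge to a minimizer.

**Theorem 3.1.** *Let $F$ satisfy $H(\beta)$, $\mathcal F(q)$ and $\mathcal L(p)$, with $\beta\ge1$ and $2<q\le p\le2q-2$.*

1. *If $r_1>r_0$, or if $\beta>2$ and $b\ge\frac{\beta+2}{\beta-2}$, then (1.1) has rate $r_0$.*
2. *If $\frac p{q-2}<r_1<r_0$, then (1.1) has rate $r_1$.*

By Lemma 2.1 one may take $q=\beta$ when $\beta>2$. One may also take $\beta=1$. Then point 1 applies, for $b>\frac{3p}{p-2}$, to every convex function lying between $Kd^p$ and $Md^q$ near $X^*$.

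**Theorem 3.2.** *Let $\beta>2$ and $2\beta-2<p<\infty$. There is a convex function $F\in C^1(\mathbb R^2)$, with unique minimizer $0$ and satisfying $H(\beta)$ and $\mathcal L(p)$, that has the following property. For every $b>0$, every $\gamma>0$ and every neighborhood of $0$, some sequence (1.1) stays in that neighborhood and satisfies*

$$
\limsup_{n\to\infty}F(x_n)>0 .
$$

**Corollary 3.1.** *Let $2<\beta\le p<\infty$ and $b\ge\frac{\beta+2}{\beta-2}$. The scheme has rate $\frac{2p}{p-2}$ on every convex function satisfying $H(\beta)$ and $\mathcal L(p)$ if and only if $p\le2\beta-2$. The same equivalence holds among $C^1$ functions with a unique minimizer.*

Powers of convex functions behave better.

**Theorem 3.3.** *Let $F=f^\beta$, with $f$ convex and $\min f=0$, satisfy $\mathcal L(p)$ for some $p\in(2,\infty]$. If $\beta\ge\frac{4p}{p+2}$ and $r_1>r_0$, then (1.1) has rate $r_0$. In particular ($p=\infty$), it has rate $2$ whenever $\beta\ge4$ and $b>1+\frac2\beta$.*

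*The constants depend only on $b,\beta,p$, on a number $\bar U\ge1+\sup_BF$, and on bounds for $\partial f$ and $d/F^{1/p}$ on $\{F\le9\bar U\}$.*

*Remark 1.* With such dimension-free constants, the threshold $\frac{4p}{p+2}$ is sharp, by the classical argument of Nemirovski and Yudin [8]. Let $1\le\beta<\frac{4p}{p+2}$, define $\tau\le1$ by $\tau\sqrt N=\tau^{\beta/p}$, and put

$$
f(x)=\max\{\|x-\tau\mathbf 1\|_\infty,\ \|x\|-\tau\sqrt N\}.
$$

This function is $1$-Lipschitz, and $d\le\min\{\sqrt Nf,\ f+2\tau\sqrt N\}\le f+2f^{\beta/p}$. So the bounds in Theorem 3.3 are uniform in $N$. Start at $0$, and choose each $g_n$ parallel to a coordinate vector or to $y_n$. Then $x_N$ has a zero coordinate, so $F(x_N)\ge\tau^\beta=N^{-\beta/(2-2\beta/p)}$. This exponent is smaller than $r_0$.

### 3.2 Comments and relation with earlier work

**Nesterov's scheme under geometric conditions.** The closest results are [1] and the work of Aujol, Dossal, Labarrière and Rondepierre [2]. The latter proves the rate $r_0$ for $b>5+\frac8{p-2}$, without flatness or uniqueness of the minimizer. Both require a Lipschitz gradient for the part of the objective that is treated explicitly; in [2], a nonsmooth term is handled through its proximal map.

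Theorem 3.1 uses one subgradient per step, with no proximal map, smoothing or averaging. For example, it gives $O(n^{-6})$ on $\|Ax\|_1^3$, for injective $A$ and $b\ge5$. To our knowledge, the question settled by Corollary 3.1 has not been considered before.

**Comparison with subgradient methods.** Treating nonsmoothness as an oracle error leads to an error term that grows with $n$ for accelerated methods [4]. Tao et al. [12] obtain $O(n^{-1/2})$ for Nesterov's extrapolation with steps of order $n^{-3/2}$.

Upper growth bounds replace regularity in Grimmer [6] and in Goujaud, Taylor and Dieuleveut [5]. The latter show that, under a quadratic upper bound, $1/n$ is the optimal dimension-free rate. Lemma 2.2 adapts their interpolation inequality to $q>2$. The idea of optimizing the square of a Lipschitz function appears in [5, 10]. Theorem 3.3 identifies the fourth power as the first on which (1.1) achieves a dimension-free $O(n^{-2})$.

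The failure in Theorem 3.2 is caused by inertia. On the same function, Lemma 2.2 shows that gradient descent with a small step satisfies $\|x_{n+1}\|^2\le\|x_n\|^2-\gamma F(x_n)$, so it converges.

**Comparison with the continuous setting.** The exponents $r_0$ and $r_1$ are those obtained for (1.2) in [3] and by Luo and Xiao [7]. The threshold $p=2\beta-2$ has no continuous counterpart: the function of Theorem 3.2 meets the geometric hypotheses of [3, Theorem 4.5].

We leave open the case of small friction, $r_1\le\frac p{q-2}$, and the case $r_1=r_0$ outside the range of Corollary 3.1. We also make no claim about the measure of the set of bad starting points in Theorem 3.2.

## 4 Asymptotic analysis

### 4.1 Outline of the proofs

The descent lemma is unavailable, so we measure potential energy at the points $y_n$ and use only convexity. This costs an error of order $n\gamma\|g_n\|^2$ in the Lyapunov inequality, against a gain $\langle g_n,y_n-Px_n\rangle$. If (3.1) holds up to time $n$, then $\mathcal S(\theta)$ bounds their ratio by a multiple of $\sqrt\gamma\,(n\sqrt\gamma)^{1-r\theta}$. An induction therefore closes when $r\theta\ge1$.

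For Theorem 3.2 we add steep walls, at a sequence of small scales, to a $p$-homogeneous function. The iterates reach a wall so late that friction is negligible. A shooting argument then selects a starting point from which they bounce between two walls forever.

### 4.2 The Lyapunov energy

With the conventions $y_0=x_1$ and $g_0=0$, define for $n\ge1$

$$
w_n=F(y_{n-1}),\qquad k_n=\frac{\|x_n-x_{n-1}\|^2}{2\gamma},\qquad U_n=w_n+k_n+\frac\gamma2\|g_{n-1}\|^2 .
$$

As in [2, 3], we handle nonunique minimizers by projecting onto $X^*$. Put

$$
h_n=\tfrac12d(x_n)^2,\qquad D_n=\frac{h_n-h_{n-1}}\gamma,\qquad s_n=\langle g_n,y_n-Px_n\rangle\ge w_{n+1}.
$$

**Lemma 4.1.** *For every convex $F$ and $n\ge1$,*

$$
U_{n+1}\le U_n-(1-\alpha_n^2)k_n+\tfrac32\gamma\|g_n\|^2, \tag{4.1}
$$

$$
D_{n+1}\le\alpha_nD_n+\alpha_n(1+\alpha_n)k_n-s_n+\tfrac12\gamma\|g_n\|^2. \tag{4.2}
$$

Given $\mu>0$, let $\kappa=\frac{\mu+2}{2b}$, $\rho=\frac{2b\mu}{\mu+2}$ and $\pi_n=\frac{\Gamma(n+b+\rho)}{\Gamma(n+b+1)}\sim n^{\rho-1}$. Our energy is a variant of the weighted energies of [1, 3]:

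$$
E_n=\pi_{n-1}\big[D_n+\kappa(n+b-1)U_n+\mu(U_n-k_n)\big].
$$

**Lemma 4.2.** *There are a constant $c>0$ and a sequence $(\chi_n)$, depending only on $b$ and $\mu$, such that for $n\ge2$*

$$
E_{n+1}-E_n\le\pi_nR_n-\chi_nD_n+\mu\chi_nk_n,\qquad R_n:=\mu w_{n+1}-s_n+cn\gamma\|g_n\|^2, \tag{4.3}
$$

$$
E_n\ge c^{-1}n^\rho U_n-c\,\gamma^{-1}n^{\rho-2}h_{n-1}. \tag{4.4}
$$

*Moreover $\chi_n=O(n^{\rho-2})$ and $\chi_{n+1}-\chi_n=O(n^{\rho-3})$. If $\rho=b+1$, the last bound improves to $O(n^{\rho-4})$.*

### 4.3 Proofs

#### 4.3.1 Proofs of Theorems 3.1 and 3.3

Both theorems follow from one statement.

**Proposition 4.1.** *Let $F$ satisfy $H(\beta)$, $\mathcal S(\theta)$ and $\mathcal L(p)$, with $p\in(2,\infty]$, and let $r=\min(r_0,r_1)$. Then (1.1) has rate $r$ in each of the following cases:*

- *(A) $r_1>r_0$ and $r\theta\ge1$;*
- *(B) $r\theta>1$, and either $r_1<r_0$ or $r_1=r_0=b+1$.*

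*Proof.* Note that $r>1$. In case (A), fix $\mu<\beta$ with $\rho>r$. In case (B), take $\mu=\beta$, so that $\rho=r$.

Let $\bar U\ge1+\sup_BF$ and $\Omega=\{F\le9\bar U\}$, and let $\Lambda$ be given by (2.1) on $\Omega$. Write $t_n=n\sqrt\gamma$ and assume $\gamma\le\min(1,1/\Lambda)$. For a constant $A\ge\bar U$ to be chosen, we prove by induction that

$$
U_n\le\min\{\bar U,\ At_n^{-r}\}. \tag{4.5}
$$

This holds for $n=1$. Assume it for all $n<m$. Below, the constants $C$ are independent of $A$, $\gamma$, $m$ and the trajectory. The required smallness of $\gamma$ may depend on $A$, but not on $m$ or the trajectory.

**Part 1: the energy $U_n$ is almost nonincreasing.** Suppose $U_n\le\bar U$. Both $x_n$ and $y_n$ lie within distance

$$
\|x_n-x_{n-1}\|+\gamma\|g_{n-1}\|\le2\sqrt{\gamma U_n}
$$

of $y_{n-1}$. By (2.1), $\sqrt F$ is $\frac12\sqrt\Lambda$-Lipschitz on the convex set $\Omega$. So $\sqrt F\le2\sqrt{U_n}<3\sqrt{\bar U}$ along the segments from $y_{n-1}$ to these points, as long as they remain in $\Omega$. They therefore never leave $\Omega$, and

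$$
F(x_n)\le4U_n,\qquad F(y_n)\le4U_n. \tag{4.6}
$$

In particular, $\|g_n\|^2\le4\Lambda U_n$ for $n<m$. Hence

$$
\varepsilon:=\tfrac32\gamma\sum_{n<m}\|g_n\|^2\le6\Lambda A\sqrt\gamma\int_0^\infty\min(1,t^{-r})\,dt=CA\sqrt\gamma .
$$

Take $\gamma$ small enough that $\varepsilon\le1$. Summing (4.1) gives

$$
U_j+\sum_{n=i}^{j-1}(1-\alpha_n^2)k_n\le U_i+\varepsilon\qquad(1\le i\le j\le m). \tag{4.7}
$$

Thus $U_m\le\bar U$, and (4.6) also holds for $n=m$. Since $1-\alpha_n^2\ge\frac b{n+b}$ and $d$ is $1$-Lipschitz, we also get

$$
\sum_{n\le m}\frac{k_n}n\le C,\qquad h_n\le C,\qquad |D_n|\le\frac C{\sqrt\gamma}\quad(n\le m). \tag{4.8}
$$

**Part 2: the iterates reach the region where $H(\beta)$ applies.** Let $n_1=\lceil\gamma^{-1/2}\rceil$ and $n_1<j\le m$. Divide (4.2) by $n$ and sum:

$$
\sum_{n=n_1}^{j-1}\frac{w_{n+1}}n\le\sum_{n=n_1}^{j-1}\Big(\frac{D_n}{n+b}-\frac{D_{n+1}}n\Big)+C .
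$$

After regrouping the sum on the right, its two end terms have coefficients $O(1/n_1)$, and every other $D_n$ has coefficient $O(n^{-2})$. By (4.8) this sum is bounded. Hence $\sum_{n=n_1}^{j-1}U_{n+1}/n\le C$, and (4.7) yields

$$
U_j\le\varepsilon+\frac C{\log(j/n_1)} .
$$

Now $\|y_j-Px_j\|\le d(x_j)+\sqrt{2U_j}$. By (4.6) and compactness, this is at most $\eta$ once $U_j$ is below a fixed threshold. So there is an integer $T\ge2$, independent of $A$ and $\gamma$, such that for small $\gamma$

$$
s_n\ge\beta w_{n+1}\qquad\text{for } n_0:=Tn_1\le n<m. \tag{4.9}
$$

If $\eta=\infty$, we simply take $T=2$. We have $1\le t_{n_0}\le2T$, so requiring $A\ge(2T)^r\bar U$ proves (4.5) when $m\le n_0$.

**Part 3: the rate.** Let $m>n_0$. We sum (4.3) over $n_0\le n<m$, multiply by $\gamma^{\rho/2}$, and bound each term. Over this range, $\sum t_n^\omega/n$ is at most $Ct_m^\omega$ if $\omega>0$, and at most $C$ if $\omega<0$.

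*The initial term.* By (4.8), $\gamma^{\rho/2}E_{n_0}\le C$.

*The terms $R_n$.* By (2.1), (4.5) and (4.6),

$$
cn\gamma\|g_n\|^2\le\varepsilon_ns_n,\qquad \varepsilon_n=CA^\theta\sqrt\gamma\;t_n^{1-r\theta}.
$$

In case (A), $\varepsilon_n\le1-\mu/\beta$ for small $\gamma$, and (4.9) gives $R_n\le0$. In case (B), $\varepsilon_n\le1$ for small $\gamma$, and (4.9) gives $R_n\le\beta\varepsilon_nw_{n+1}\le4\beta A\varepsilon_nt_n^{-r}$. Then

$$
\gamma^{\rho/2}\sum\pi_nR_n\le CA^{1+\theta}\sqrt\gamma\sum\frac{t_n^{1-r\theta}}n\le1
$$

for small $\gamma$.

*The kinetic terms.* For small $\gamma$,

$$
\gamma^{\rho/2}\sum\mu|\chi_n|k_n\le CA\sum\frac{t_n^{\rho-r}}{n^2}\le CA\sqrt\gamma\;t_m^{\rho-r}\le t_m^{\rho-r}.
$$

*The terms $D_n$.* Growth and (4.6) give $h_n\le CA^{2/p}t_n^{-2r/p}$ for $n<m$. Put $\omega=\rho-2-2r/p$. Summation by parts gives

$$
\begin{aligned}
-\gamma^{\rho/2}\sum\chi_nD_n
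&=\gamma^{\rho/2-1}\Big[\chi_{n_0}h_{n_0-1}-\chi_{m-1}h_{m-1}+\sum_{n=n_0}^{m-2}(\chi_{n+1}-\chi_n)h_n\Big]\\
&\le C+CA^{2/p}\Big(t_m^\omega+\sum\frac{t_n^\omega}n\Big).
\end{aligned}
$$

In case (A), $\omega=\rho-r>0$. If $r_1<r_0$, then $\omega<0$. If $r_1=r_0=b+1$, then $\omega=0$, and Lemma 4.2 lets us replace $1/n$ by $1/n^2$. In all cases the result is at most $CA^{2/p}t_m^{\rho-r}$.

Combining these four bounds with (4.4), we find

$$
t_m^\rho U_m\le CA^{2/p}t_m^{\rho-r}+Ct_m^{\rho-2}h_{m-1}\le C_0A^{2/p}t_m^{\rho-r},
$$

with $C_0$ independent of $A$. Since $p>2$, we can fix $A\ge(2T)^r\bar U$ with $C_0A^{2/p}\le A$, and then fix $\gamma_0$. This completes the induction. Estimate (3.1) follows from (4.5) and (4.6). ∎

*Proof of Theorem 3.1.* Lemma 2.3 gives $\theta=\frac{q-2}p$, and $r_0\theta\ge1$ is equivalent to $p\le2q-2$. Case (A) therefore covers $r_1>r_0$, and case (B) gives point 2.

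It remains to consider $\beta>2$ and $b\ge\frac{\beta+2}{\beta-2}$. Then $r_1\ge\frac{2\beta}{\beta-2}\ge r_0$ by Lemma 2.1. The equality $r_1=r_0$ forces $p=\beta$ and $r_0=b+1$. In that situation we may take $q=\beta$, so that $r\theta=2$ and case (B) applies. ∎

*Proof of Theorem 3.3.* Lemma 2.3 gives $\theta=1-\frac2\beta$, and $r_0\theta\ge1$ is equivalent to $\beta\ge\frac{4p}{p+2}$. Apply case (A). Since $\eta=\infty$, the constants in that proof involve only the quantities listed in the theorem. ∎

#### 4.3.2 Proof of Theorem 3.2

**Part 1: the function.** Fix $\sigma$ with $\beta-1<\sigma<p/2$. Let $a_1=1/2$, write $c_k=a_k^{\sigma+1-\beta}$, and choose $a_{k+1}\in(0,a_k/2]$ so small that $c_{k+1}\le\min(c_k/2,\ a_k^p)$. Put $\delta_{1,k}=ka_k^\sigma$ and $\delta_{2,k}=a_k^p$, and define

$$
W_i(s)=\int_0^{|s|}\tau^{\beta-1}\sum_{k\ge1}c_k\min\Big\{1,\frac{(\tau-a_k)^+}{\delta_{i,k}}\Big\}\,d\tau\qquad(i=1,2).
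$$

The series defines a continuous, nonnegative, nondecreasing function of $\tau$. Hence $W_i$ is convex and $C^1$, and $0\le\beta W_i(s)\le sW_i'(s)$. Set

$$
F(u,z)=\Phi(u,z)+W_1(u)+W_2(z),\qquad \Phi(u,z)=\big(z^2+(8u-z)^2\big)^{p/2}.
$$

The function $\Phi$ is the $p$-th power of a Euclidean norm, and $p>\beta$. So $F$ is convex and $C^1$, and satisfies $H(\beta)$ and $\mathcal L(p)$ with $X^*=\{0\}$.

We have $\partial_z\Phi(\frac12,1)<0$. Fix $\nu\in(0,\frac18)$ such that $\partial_z\Phi<0$ on the closed square $\mathcal R$ with center $(\frac12,1)$ and half-side $2\nu$.

**Part 2: rescaling.** Fix $b$ and $\gamma$, and take $k$ large. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in time and in the starting point. Put

$$
a=a_k,\qquad G=a^\sigma,\qquad \ell=\frac a{\gamma G}\to\infty,\qquad \lambda=\frac\gamma k\to0,\qquad \delta=\frac{a^p}{\gamma G}\to0 .
$$

We start (1.1) at $a(\frac12,1-s)$, with $s\in[0,\nu]$. Every iterate depends continuously on $s$.

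Let $X_n,Y_n$ be the $i$-th coordinates of $x_n,y_n$ divided by $\gamma G$, and let $V_n=X_n-X_{n-1}$. Suppose both rescaled coordinates of $y_n$ lie in $[-\ell-1,\ell+1]$. Then the terms of $W_i'$ with index less than $k$ vanish, and those with index greater than $k$ sum to $O(a^p)$. Also $\nabla\Phi(y_n)=O(a^{p-1})$. Consequently

$$
X_{n+1}=Y_n-\phi_i(Y_n)-e_n,\qquad V_{n+1}=\alpha_nV_n-\phi_i(Y_n)-e_n,\qquad |e_n|\le\epsilon/\ell. \tag{4.10}
$$

Here $\epsilon=Ca^{p-2\sigma}/\gamma\to0$, and the $\phi_i$ are odd, with

$$
\phi_1(Y)=\Big(\frac Y\ell\Big)^{\beta-1}\lambda(Y-\ell)^+,\qquad
\phi_2(Y)=\Big(\frac Y\ell\Big)^{\beta-1}\min\Big\{1,\frac{(Y-\ell)^+}\delta\Big\}\qquad(0\le Y\le\ell+1).
$$

For large $k$ we have $\lambda\le\phi_1'\le2\lambda$ on $(\ell,\ell+1)$. Moreover $\epsilon/\lambda^2\to0$, because $a_k\le2^{-k}$. Extend $\phi_1$ with slope $\lambda$ outside $[-\ell-1,\ell+1]$. Lemma B.1 and an induction on $n$ show that the first rescaled coordinate of $y_n$ stays in $[-\ell-1,\ell+1]$ as long as the second does. From now on $X_n,Y_n,V_n,e_n$ refer to the second coordinate.

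Let $n_1=\lfloor\ell\sqrt{\nu/\epsilon}\rfloor$. Then

$$
1-\alpha_n\le b/n_1=o(1/\ell)\qquad(n\ge n_1). \tag{4.11}
$$

Consider a compact interval $I\subset[0,\nu]$ and an integer $n\ge n_1$. Call $(I,n)$ a *rebound* if, for some sign $\varsigma\in\{-1,1\}$:

- for all $s\in I$, we have $|Y_j|\le\ell+1$ for $j\le n$, and $\ell\le\varsigma Y_n\le\ell+\delta$;
- the function $s\mapsto-\varsigma V_{n+1}$ maps $I$ onto $[\frac14,\frac13]$.

**Part 3: a first rebound.** Suppose that $j\le n_1$ and $Y_i\le\ell$ for all $i<j$. By induction in (4.10), neither $\phi_1$ nor $\phi_2$ acts before time $j$. Indeed, up to that time each coordinate has speed at most $j\epsilon/\ell\le\sqrt\epsilon$, and moves by less than $j^2\epsilon/\ell\le\nu\ell$.

In particular $y_i\in a\mathcal R$. So for $i<j$ and large $k$ we have $e_i\le-c'a^{p-1}/G<-\delta$, with $c'>0$ fixed. Therefore $V_{i+1}>0$ and

$$
Y_{i+1}-Y_i=\alpha_{i+1}V_{i+1}-e_i>\delta\qquad(i<j). \tag{4.12}
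$$

For $s=\nu$, the displacement bound gives $Y_j<\ell$ for all $j\le n_1$. Hence $V_{n_1+1}=o(1)$.

For $s=0$ we have $Y_1=\ell$. Let $s_1<\nu$ be the largest $s$ for which $\max_{j<n_1}Y_j\ge\ell$. By continuity, on $[s_1,\nu]$ we have $Y_j\le\ell$ for $j<n_1$, and so $Y_{n_1}\le\ell+o(1)$. At $s_1$, (4.12) forces $Y_{n_1-1}=\ell$ and $Y_{n_1}>\ell+\delta$. Hence $V_{n_1+1}=-1+o(1)$ there.

By continuity, $-V_{n_1+1}$ maps some compact subinterval $I_1\subset[s_1,\nu]$ onto $[\frac14,\frac13]$. On $I_1$, (4.10) gives $0<\phi_2(Y_{n_1})<1$, and so $\ell<Y_{n_1}<\ell+\delta$. Thus $(I_1,n_1)$ is a rebound.

**Part 4: each rebound leads to another.** Let $(I,n)$ be a rebound. The argument uses only (4.10) and (4.11), so by symmetry we may assume $\varsigma=1$. Put $v=-V_{n+1}\in[\frac14,\frac13]$ and $n'=n+\lceil7\ell\rceil$.

We have $\ell-3\le Y_{n+1}<\ell$. While $Y_j\in[-\ell,\ell]$, the velocity changes by $o(1/\ell)$ per step. So for $n<j\le n'$, as long as $Y_{n+1},\dots,Y_j\ge-\ell$,

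$$
V_{j+1}=-v+o(1),\qquad Y_{j+1}-Y_j=-v+o(1). \tag{4.13}
$$

Choose $s',s''\in I$ with $v(s')=\frac14$ and $v(s'')=\frac13$. Since $\frac74<2$, at $s'$ we have $Y_j>-\ell$ for $n<j\le n'$, and $V_{n'+1}<0$. Since $\frac73>2$, at $s''$ we have $\min_{n<j<n'}Y_j<-\ell$.

Moving from $s'$ towards $s''$, let $\bar s$ be the first parameter at which this minimum equals $-\ell$. Between $s'$ and $\bar s$, (4.13) holds for all $n<j<n'$, and $|Y_j|\le\ell+1$ for $j\le n'$. At $\bar s$ it forces $Y_{n'-1}=-\ell$ and $Y_{n'}<-\ell-\delta$. Hence at $\bar s$

$$
V_{n'+1}=1-v+o(1)>\tfrac13 .
$$

So $V_{n'+1}$ maps some compact interval $I'$ between $s'$ and $\bar s$ onto $[\frac14,\frac13]$. On $I'$,

$$
-\phi_2(Y_{n'})=V_{n'+1}+v+o(1)\in(0,1),
$$

which gives $\ell<-Y_{n'}<\ell+\delta$. Thus $(I',n')$ is a rebound, with $I'\subset I$.

The size of $k$ needed for this step does not depend on the rebound. Iterating, we obtain rebounds $(I_j,n_j)$ with nested intervals and $n_j\to\infty$. Take $s\in\bigcap_jI_j$. The corresponding iterates stay in $[-2a,2a]^2$, and $|X_{n_j+1}|\ge\ell-2\ge\ell/2$ for every $j$. Hence $F(x_{n_j+1})\ge(a/2)^p$. Since $a=a_k$ can be taken arbitrarily small, the theorem follows. ∎

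## A Proofs of the lemmas of Section 4.2

Write $\alpha=\alpha_n$ and $v_n=x_n-x_{n-1}$.

*Proof of Lemma 4.1.* We have $v_{n+1}=\alpha v_n-\gamma g_n$ and $y_n-y_{n-1}=\alpha v_n-\gamma g_{n-1}$. Hence

$$
k_{n+1}=\alpha^2k_n-\alpha\langle g_n,v_n\rangle+\tfrac\gamma2\|g_n\|^2,
$$

and, by convexity,

$$
w_{n+1}-w_n\le\langle g_n,y_n-y_{n-1}\rangle\le\alpha\langle g_n,v_n\rangle+\tfrac\gamma2\|g_n\|^2+\tfrac\gamma2\|g_{n-1}\|^2 .
$$

Adding these gives (4.1).

For (4.2), put $z=Px_n$. Then

$$
\|y_n-z\|^2=(1+\alpha)\|x_n-z\|^2-\alpha\|x_{n-1}-z\|^2+\alpha(1+\alpha)\|v_n\|^2,
$$

where $\|x_n-z\|^2=2h_n$ and $\|x_{n-1}-z\|^2\ge2h_{n-1}$. Insert this into

$$
2h_{n+1}\le\|x_{n+1}-z\|^2=\|y_n-z\|^2-2\gamma s_n+\gamma^2\|g_n\|^2
$$

and divide by $2\gamma$. ∎

*Proof of Lemma 4.2.* Let $Q_n=D_n-\mu k_n$. Since $\kappa\rho=\mu$ and $(n+b)\pi_n=(n+b-1+\rho)\pi_{n-1}$, we have $E_n=\pi_{n-1}Q_n+\kappa(n+b)\pi_nU_n$. Define

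$$
\chi_n=\pi_{n-1}-\alpha\pi_n=\pi_{n-1}\frac{(b+1-\rho)n+b^2}{(n+b)^2}.
$$

The stated bounds on $\chi_n$ follow from this formula and $\pi_n/\pi_{n-1}=1+O(1/n)$. Moreover,

$$
E_{n+1}-E_n+\chi_nQ_n=\pi_n\Big[D_{n+1}-\alpha D_n+\alpha\mu k_n+\kappa(n+b)(U_{n+1}-U_n)+\mu(U_{n+1}-k_{n+1})\Big].
$$

Apply Lemma 4.1 inside the bracket. Since $\kappa(n+b)(1-\alpha^2)=(1+\frac\mu2)(1+\alpha)$, the resulting coefficient of $k_n$ is $-(1-\alpha^2)-\frac\mu2(1-\alpha)\le0$. The remaining terms are

$$
\mu w_{n+1}-s_n+\tfrac12\big(1+\mu+3\kappa(n+b)\big)\gamma\|g_n\|^2 .
$$

This proves (4.3). Finally,

$$
D_n\ge-\frac{d(x_{n-1})\|v_n\|}\gamma=-2\sqrt{\frac{h_{n-1}k_n}\gamma}\ge-\frac{\kappa(n+b-1)}2k_n-\frac{2h_{n-1}}{\kappa\gamma(n+b-1)} .
$$

Since $k_n\le U_n$, this gives (4.4). ∎

## B A confinement lemma

**Lemma B.1.** *Let $\ell\ge1$, $0<\lambda\le\frac14$ and $0<\epsilon\le10^{-4}\lambda^2$. Let $\phi$ be odd and Lipschitz, zero on $[-\ell,\ell]$, with $\lambda\le\phi'\le2\lambda$ almost everywhere outside this interval. Suppose $X_0=X_1\in[-\ell,\ell]$ and*

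$$
Y_n=X_n+\alpha_n(X_n-X_{n-1}),\qquad X_{n+1}=Y_n-\phi(Y_n)-e_n,\qquad |e_n|\le\epsilon/\ell .
$$

*Then $|X_n|\le\ell+1$ and $|Y_n|\le\ell+1$ for all $n$.*

*Proof.* Put $\Psi(X)=\int_0^X\phi$, $V_n=X_n-X_{n-1}$, $\zeta_n=\phi(Y_n)+e_n$ and $J_n=\Psi(X_n)+V_n^2/2$.

We use the descent inequality [1, (B.1)]: if $f$ is convex, $f'$ is $L$-Lipschitz and $y^+=y-f'(y)$, then

$$
2\big(f(y^+)-f(x)\big)\le|y-x|^2-|y^+-x|^2-(1-L)|y^+-y|^2 .
$$

Applied to $f(X)=\Psi(X)+e_nX$ with $L=\frac12$, $y=Y_n$ and $x=X_n$, it gives

$$
J_{n+1}\le J_n+\frac\epsilon\ell|V_{n+1}|-\frac14\zeta_n^2. \tag{B.1}
$$

Assume $|X_n|\le\ell+1$ for all $n\le m$. Call $n$ a *turning index* if $V_nV_{n+1}\le0$; the index $1$ is one. At a turning index, the relation $V_{n+1}=\alpha_nV_n-\zeta_n$ gives $|V_{n+1}|\le|\zeta_n|$. We also have $|\phi(X_{n+1})|\le\frac32|\zeta_n|+\epsilon$ and $\Psi\le\phi^2/(2\lambda)$. Hence $\lambda J_{n+1}\le3\zeta_n^2+\epsilon^2$. For turning indices $n<m$, (B.1) therefore yields

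$$
(1+\lambda/12)J_{n+1}\le J_n+5\epsilon .
$$

If $2\le n\le m$ and $i$ is the last turning index before $n$, the motion from time $i$ to time $n$ is monotone. Its length is at most $4\ell$, so (B.1) gives $J_n\le J_{i+1}+4\epsilon$.

Starting from $J_1=0$, induction now gives $J_{i+1}\le108\epsilon/\lambda$ at every turning index $i<m$. Thus $J_m\le109\epsilon/\lambda$. Since $\Psi(X)\ge\frac\lambda2((|X|-\ell)^+)^2$, both $|V_m|$ and $(|X_m|-\ell)^+$ are at most $0.15$. It follows that $|Y_m|\le\ell+0.3$ and $|X_{m+1}|\le|Y_m|+\epsilon\le\ell+1$, which completes the induction on $m$. ∎
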